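# A Sharp Coherence Threshold for the 'Reversal Curse' in Bilinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on "$A\to B$" often fails to produce $A$ when prompted with $B$. Zhu et al. (2024) proved this reversal curse for a bilinear model with almost orthonormal embeddings, and traced it to unconstrained minimization of the cross-entropy loss. We determine how close to orthonormal the embeddings must be for the curse to be permanent. Let $m$ be the vocabulary size, large compared with the number of facts. If the Gram matrix is entrywise within $(1-\epsilon)/(4m)$ of the identity, the reversal loss stays at chance level for all time. The constant $1/4$ is optimal. We construct one embedding table, within $(1+\epsilon)/(4m)$ of orthonormal and independent of the facts, for which the same gradient flow drives the reversal loss to zero from every initialization. The construction extends to multi-hop reasoning without chain-of-thought, and to inference rules given by arbitrary polynomial-size circuits.

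## 1 Introduction

Auto-regressive language models are poor at drawing conclusions from facts stored in their weights. The best-known case is the reversal curse [1]: learning "Ann is the teacher of Bo" does not help the model complete "Bo is the student of".

Zhu et al. [2] explained this through training dynamics. For a bilinear model with $N$ facts and $m$ Gaussian embeddings, they bound the reversal loss from below by a small power of the training loss. Their proof uses only that the embeddings are almost orthonormal, with inner products of order $1/(N^2m)$ up to logarithms. For a one-layer transformer with effectively orthonormal embeddings, they show that neither reversal nor two-hop composition ever rises above chance. They attribute both failures to unconstrained optimization of the cross-entropy (CE) loss.

This leaves two questions. A power of the training loss tends to zero, so is the curse permanent when the embeddings are only approximately orthonormal? And is near-orthonormality needed at all? It might seem unnecessary, since the problem is convex and frozen embeddings chosen before the facts carry no information about them. Our contributions are as follows.

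- **Below coherence $1/(4m)$ the curse is permanent** (Section 3). Two-hop composition also stays at chance below $1/(6m)$.
- **Above $1/(4m)$ it can fail completely** (Section 4.1). One fixed table reverses the one-way facts of every one-to-one dataset of at least three facts on its entities. The model, loss and optimizer are unchanged, and no data are added.
- **The same coherence allows general inference** (Section 4.2). For any circuit that derives answers from the training set, there is a table under which the model learns those answers.

The tables are designed, and plain gradient flow is provably slow on them. Normalized gradient descent learns reversal and two-hop composition in polynomially many steps.

### 1.1 Related works

**Reversal curse.** The closest positive theorem is that of Ma et al. [3]. They obtain reversal using added sentences "$A\to A$", a factorized weight matrix and opposite embeddings for the two relations. Huang et al. [4] also rely on factorization to obtain out-of-context reasoning, and Jeon et al. [5] analyze masked diffusion training. Wang and Sun [6] and Kim et al. [7] observe reversal experimentally in transformers trained from scratch. Our examples use only the convex model for which [2] proved the curse.

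**Implicit bias.** On separable data, gradient methods converge in direction to the maximum-margin solution [8]. Our convergence lemma adapts known arguments [9, 10]. For nearly orthogonal features all margin constraints can be tight, in which case this solution agrees with least squares [11, 12]. Section 3 is an all-time counterpart of that phenomenon.

**Computation by optimization.** Gradient methods can simulate computations when one designs the network [13] or the sequence of examples [14]. ReLU layers can be written as solutions of quadratic programs and monotone equilibria [15, 16], and we use this idea. In our setting the facts are arbitrary, and the only freedom is an $O(1/m)$ perturbation of one Gram matrix shared by inputs and outputs.

## 2 Preliminaries

**Basic notations.** We write $[n]=\{1,\dots,n\}$, $b_+=\max(b,0)$ and $b_-=(-b)_+$. Unmarked norms are Euclidean or Frobenius. The letter $C$ denotes a sufficiently large absolute constant.

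**Bilinear model.** Each token $v\in[m]$ has a frozen embedding $\mathbf u_v\in\mathbb R^d$. The Gram matrix is $K_{vw}=\langle\mathbf u_v,\mathbf u_w\rangle$, and the *coherence* is
$$\mu=\max_{v,w}|K_{vw}-\mathbb 1\{v=w\}|.$$
As in [2], the logits are $l_\Theta(v|x)=\mathbf u_x^\top\Theta\mathbf u_v$ with $\Theta\in\mathbb R^{d\times d}$, and $p_\Theta(\cdot|x)$ is their softmax over the whole vocabulary.

**Datasets.** A dataset consists of $N$ facts $i\to f(i)$, where $i$ ranges over a set $I$ of distinct *inputs* and $f(i)$ is the *label*. Training is the gradient flow
$$\dot\Theta_t=-\nabla\mathcal L(\Theta_t),\qquad \mathcal L(\Theta)=-\frac1N\sum_{i\in I}\log p_\Theta(f(i)|i).$$
A fact $x\to y$ is *one-way* if $x$ is not a label and $y$ is not an input. Its reversal loss is $\mathcal L^{\rm rev}(\Theta)=-\log p_\Theta(x|y)$. The facts tested in Sections 3 and 4.1 of [2] are one-way.

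*Normalized gradient descent* is the iteration $\Theta\leftarrow\Theta-\zeta\nabla\mathcal L/\|\nabla\mathcal L\|$ with a constant step size $\zeta$.

## 3 Below the Threshold

In this section we fix $\epsilon\in(0,1)$ and assume that:

- $m\ge10^5N/\epsilon^2$;
- no token is the label of more than two facts;
- all initial logits have absolute value at most $\xi\le1/20$.

**Theorem 1 (Permanent reversal curse).** *If $\mu\le\frac{1-\epsilon}{4m}$, then every one-way fact satisfies*
$$\mathcal L^{\rm rev}(\Theta_t)\ge\log m-2\xi-\epsilon\qquad\text{for all }t\ge0.$$

Unlike Theorem 1 of [2], this bound does not decay with the training loss, and the permitted coherence does not depend on $N$. In exchange, it needs a large vocabulary and does not cover all of their pretrained initializations.

**Theorem 2 (Permanent failure of composition).** *Let $a_j,b_j,c_j$, for $j\in[r]$, be distinct tokens, and let $\phi$ be a uniformly random permutation of $[r]$. Train on the facts $a_j\to b_{\phi(j)}$ and $b_j\to c_j$, together with any fixed facts whose labels are not among the $c_j$. If the embeddings are fixed and $\mu\le\frac{1-\epsilon}{6m}$, then for every query token $q\notin I$, every $j$ and every $t\ge0$,*
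$$\mathbb E_\phi\,p_{\Theta_t}(c_{\phi(j)}|q)\le e^{4\xi+\epsilon}/r.$$

Both proofs are in Appendix A. They use a maximum principle which keeps the logits of wrong answers close to one another.

## 4 Above the Threshold

**Datasets.** Fix $n\ge3$ tokens, called *entities* and identified with $[n]$. A dataset is *admissible* if it has at least three facts, its inputs and labels are entities, and $f$ is injective. The reversal datasets of [2] with at least two pairs have this form. So do datasets in which no fact appears in both directions.

### 4.1 Main results for the reversal curse

**Theorem 3 (The constant $1/4$ is optimal).** *Let $\epsilon\in(0,1)$ and $m\ge(n/\epsilon)^C$. There are unit embeddings in $\mathbb R^m$ with $\mu\le\frac{1+\epsilon}{4m}$ such that the following hold for every admissible dataset and each of its one-way facts.*

1. *From every initialization, gradient flow has $\mathcal L(\Theta_t)\to0$, and for all large $t$,*
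$$\mathcal L^{\rm rev}(\Theta_t)\le\mathcal L(\Theta_t)^{\,m^{-C}}.$$
2. *From zero initialization and with a suitable step size, normalized gradient descent has $\mathcal L^{\rm rev}\le\epsilon'$ after $m^C\log(2/\epsilon')$ steps, for every $\epsilon'\in(0,1)$.*

Theorems 1 and 3 apply to the same admissible datasets. For large vocabularies, coherence therefore guarantees a permanent curse exactly up to $(1+o(1))/(4m)$. Beyond that value, the power-law decay left open by [2] does occur.

The constant has a geometric meaning. Let $\mathbf o$ be the mean embedding of the unused tokens. Informally, the margin constraint between a label $y$ and a token $h$ stops being tight when
$$\langle\mathbf u_y-\mathbf o,\mathbf u_h-\mathbf o\rangle<0.$$
For orthonormal embeddings this quantity is about $1/m$. It expands into four inner products, and each can be moved by $\mu$.

At $4\mu=1/m$, a constraint can thus be placed on the verge of being tight. Its dual variable then acts as a ReLU of very small signals. We build a circuit from these dual variables. The tokens that serve as its gates never appear in the data and act only through the softmax denominator.

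### 4.2 Chain-of-thought and general rules

All circuits consist of NOR gates of unbounded fan-in. A *rule* is a circuit whose inputs are the $n^2$ bits $\mathbb 1\{x\to y\text{ is a fact}\}$ and whose outputs are indexed by pairs $(j,w)$ of entities. It *answers $w$ to query $j$* if $(j,w)$ is the only true output of the form $(j,\cdot)$.

**Theorem 4 (Inference by arbitrary circuits).** *Consider a rule of size $s$ and depth $L\ge1$, and let $\epsilon\in(0,1)$ and $m\ge(ns/\epsilon)^C$. There are unit embeddings in $\mathbb R^m$ with $\mu\le\frac{1+\epsilon}{4m}$, and non-entity tokens $q_1,\dots,q_n$, with the following property.*

*Suppose that on an admissible dataset the rule answers $w\ne f(j)$ to a query $j\in I$. Then both conclusions of Theorem 3 hold for the test loss $-\log p_\Theta(w|q_j)$, with $CL$ in place of $C$.*

The token $q_j$ plays the role of the prompt "$j\leadsto$" in [2]. The two-hop rule $j\mapsto f(f(j))$ has constant depth, so it is learned without chain-of-thought and without any two-hop training example. By Theorem 2, its coherence threshold lies asymptotically between $1/(6m)$ and $1/(4m)$. Following a chain of any length to its end is a rule of depth $O(\log n)$.

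### 4.3 Roles of the loss, the training time and attention

**The loss.** Suppose we train from zero with the squared loss between logits and one-hot labels. Our embeddings are linearly independent, so the limit fits the labels exactly. By (A.3) below, every token that is not a label then has logit zero on every input, and no fact is reversed. In these examples it is the CE loss that makes deduction possible.

**The training time.** The slowness of plain gradient flow is unavoidable.

**Proposition 4.1.** *If $\Theta_0=0$ and $\mu\le1/(10N)$, then every one-way fact satisfies*
$$\mathcal L^{\rm rev}(\Theta_t)\ge\log m-O\big(N\mu\log(2+mt)\big).$$

For $\mu=O(1/m)$ and $m\gg N$, reaching a constant reversal loss therefore takes time $\exp(\Omega(m/N))$.

**Attention.** On three-token sentences, the one-layer transformer of [2] has logits $\mathbf u_v^\top W_V\mathbf u_{x_1}$ whatever its attention weights are. Their analysis trains $UW_V^\top U^\top$ directly, which corresponds to $\mu=0$. Gradient flow on $W_V$ itself, with the embedding matrix $U$ frozen, is the bilinear model. Theorems 1 and 3 thus give the threshold for that transformer too.

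The proofs for this section are in Appendix B.

## 5 Conclusions

In the bilinear model with a large vocabulary, near-orthonormality forces a permanent reversal curse up to coherence $1/(4m)$ and no further. Just past this value, unconstrained CE training can evaluate an arbitrary circuit on the training set. Any proof of a permanent curse at larger coherence must use more about the embeddings, such as their randomness.

Our entities form a polynomially small part of the vocabulary, and we do not claim that pretraining produces such tables. It remains open whether $m=O(n)$ suffices, and what the exact constant is for two-hop composition.

## Appendix A Missing Proofs of Section 3

Let $k\in\{0,1\}$ and assume $\mu\le\frac{1-\epsilon}{(4+2k)m}$. Let $k_v\le2$ be the number of facts with label $v$, and put
$$U=\{v:k_v\le k\},\qquad\Lambda=4/\epsilon,\qquad\omega_v=\Lambda(1+k_v).$$
Speed up time by a factor $N$. For $i\in I$, write
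$$z_{iv}=l_{\Theta_t}(v|i),\qquad \ell_i=1-p_{\Theta_t}(f(i)|i),\qquad g_i=\log\frac{1-\ell_i}{\ell_i}.$$
Let $\pi_{iv}=p_{\Theta_t}(v|i)/\ell_i$ for $v\ne f(i)$, and $\pi_{i,f(i)}=0$. Finally, let $H(g)=g+e^g$, and define $g^*=g^*(t)$ by $H(g^*)=H(-\log(m-1))+t$.

### A.1 Training dynamics

**Lemma 1.** *For all $t\ge0$ and $i\in I$:*

*(a) $z_{iv}-z_{iu}<\log\omega_v$ for all $v\ne f(i)$ and $u\in U\setminus\{f(i)\}$;*

*(b) $|g_i-g^*|<1/4$.*

*Proof.* Both claims hold at $t=0$. Suppose one first fails at time $T$, so that both hold weakly on $[0,T]$. On this interval, (b) gives $\ell_j\le2\ell_i$ for all $i,j$. Claim (a) gives $\pi_{iv}\le\omega_v\pi_{iu}$. Summing this over $u$, and separately over $v$, yields
$$\pi_{iv}\le\frac{2\omega_v}m,\qquad\pi_{iu}\ge\frac1{\Lambda(m+N)}\quad(u\in U\setminus\{f(i)\}).\tag{A.1}$$

The flow is $\dot\Theta=\sum_j\ell_j\mathbf u_j(\mathbf u_{f(j)}-\sum_w\pi_{jw}\mathbf u_w)^\top$. Hence $\dot z_{iv}=\sum_jK_{ij}\ell_jd_{jv}$, where $d_{jv}$ is within $2\mu$ of $\mathbb 1\{v=f(j)\}-\pi_{jv}$. By (A.1),
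$$\sum_j|d_{jv}|\le k_v+2N\omega_v/m+2N\mu\le k_v+(1+k_v)\epsilon/4.$$
It follows that
$$\big|\dot z_{iv}/\ell_i-\mathbb 1\{v=f(i)\}+\pi_{iv}\big|\le2\mu(1+k_v)(1+\epsilon/4).\tag{A.2}$$

Suppose (a) is an equality at time $T$ for some $(i,v,u)$. Then (A.1) gives
$$\pi_{iv}-\pi_{iu}=(\omega_v-1)\pi_{iu}\ge(1+k_v)(1-\epsilon/2)/m.$$
The error bounds (A.2) for $v$ and $u$ sum to at most
$$2\mu(2+k+k_v)(1+\epsilon/4)\le(1+k_v)(1-3\epsilon/4)/m.$$
So $z_{iv}-z_{iu}$ has negative derivative at $T$. This is impossible, because it reaches its bound from below.

For (b), we have $H'(g_i)=1/\ell_i$ and $\dot g_i=\dot z_{i,f(i)}-\sum_v\pi_{iv}\dot z_{iv}$. Thus (A.1) and (A.2) give
$$\Big|\frac d{dt}H(g_i)-1\Big|\le\sum_v\pi_{iv}^2+15\mu\le\frac{28}{\epsilon m}.$$
Initially $|H(g_i)-H(g^*)|\le0.11$. Also $t\le\log m+2e^{g^*}$, and $28\log m/(\epsilon m)\le28/(\epsilon\sqrt m)<0.09$. Therefore
$$|H(g_i)-H(g^*)|\le0.2+0.002e^{g^*}\quad\text{on }[0,T].$$
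Equality in (b) would make the left side at least $\frac14(1+e^{g^*-1/4})$, a contradiction. ∎

### A.2 Proofs of Theorems 1 and 2

The columns of $\Theta_t-\Theta_0$ lie in the span of the input embeddings. With $J_q=K_{II}^{-1}K_{Iq}$, this gives
$$l_{\Theta_t}(v|q)-l_{\Theta_0}(v|q)=\sum_{i\in I}J_{qi}\big(z_{iv}(t)-z_{iv}(0)\big).\tag{A.3}$$
For $q\notin I$ we have $\|J_q\|_1\le N\mu/(1-N\mu)\le N/m$.

Let $u$ be a token that is not a label, let $v\in U$, and put $\Gamma_t=g^*(t)+\log m$. Then
$$|z_{iv}-z_{iu}-\Gamma_t\mathbb 1\{v=f(i)\}|\le\log(2\Lambda)+1/4.$$
For $v\ne f(i)$, this is Lemma 1(a) in both directions. For $v=f(i)$, it follows from $z_{iv}-z_{iu}=g_i-\log\pi_{iu}$, Lemma 1(b) and (A.1). Since $(N/m)(\log(2\Lambda)+1)\le\epsilon/100$, identity (A.3) gives
$$\Big|l_{\Theta_t}(v|q)-l_{\Theta_t}(u|q)-\Gamma_t\sum_{i:f(i)=v}J_{qi}\Big|\le2\xi+\frac\epsilon{100}.\tag{A.4}$$

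For Theorem 1, take $k=0$, $q=y$ and $u=x$. At least $m-N$ tokens are not labels. Each has logit at least $l_{\Theta_t}(x|y)-2\xi-\epsilon/100$, and the bound follows.

For Theorem 2, take $k=1$, so that every $c_j$ lies in $U$. By (A.4),
$$p_{\Theta_t}(c_{\phi(j)}|q)\le e^{4\xi+\epsilon}\frac{\exp(\Gamma_tJ_{q,b_{\phi(j)}})}{\sum_{j'\in[r]}\exp(\Gamma_tJ_{q,b_{j'}})}.$$
Neither $\Gamma_t$ nor $J_q$ depends on $\phi$, so the fraction has mean $1/r$. ∎

## Appendix B Missing Proofs of Section 4

The *training margins* of $\Theta$ are the numbers $\langle\Theta,X_{iv}\rangle$, where $X_{iv}=\mathbf u_i(\mathbf u_{f(i)}-\mathbf u_v)^\top$ for $i\in I$ and $v\ne f(i)$. Call $\Theta$ *feasible* if all of them are at least 1, and let $\Theta^*$ be the feasible matrix of least norm. We use two standard facts.

- Every feasible $\Theta$ satisfies $\|\Theta-\Theta^*\|^2\le\|\Theta\|^2-\|\Theta^*\|^2$.
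- If a feasible $\Theta$ is a nonnegative combination of those $X_{iv}$ on which its margin equals 1, then $\Theta=\Theta^*$.

### B.1 Training dynamics

**Lemma 2.** *Suppose the embeddings have unit norm and $\Theta^*$ exists, with $B=\|\Theta^*\|$. Suppose that $l_{\Theta^*}(w|q)\ge l_{\Theta^*}(v|q)+\gamma$ for all $v\ne w$, where $\gamma\in(0,1)$.*

*(a) Gradient flow from any initialization has $\mathcal L\to0$, and $-\log p_{\Theta_t}(w|q)\le\mathcal L(\Theta_t)^{\gamma/5}$ for all large $t$.*

*(b) Run $k$ steps of normalized gradient descent from zero, with $\zeta\le\gamma^2/(400B^3)$ and $k\zeta\ge100B^3N\log m/\gamma^2$. Then $-\log p_\Theta(w|q)\le m\exp(-\gamma k\zeta/(4B))$.*

*Proof.* Put $F=N\mathcal L$ and $G=\sum_i(1-p_\Theta(f(i)|i))$. Then $G\ge1-e^{-F}$, and
$$\|\nabla F\|\ge\langle-\nabla F,\Theta^*\rangle/B\ge G/B.$$
Hence $\Psi=\log(e^F-1)$ decreases at rate at least $1/B$ per unit of path length along the flow. The path length tends to infinity, since otherwise the flow would converge to a point with nonzero gradient.

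For the discrete method, $\|X_{iv}\|\le2$ gives $B\ge1/2$, and so $\zeta\le1/4$. The second derivative of $F$ in a unit direction is a sum of variances and is at most $4G$. Along one step, $G$ grows by a factor at most $e^{2\zeta}\le2$. Each step therefore lowers $F$ by at least $\zeta(1/B-4\zeta)G$. As $\Psi$ is concave in $F$, it falls by at least $\zeta(1/B-4\zeta)$.

After path length $\tau$, we thus have $\Psi\le-M$ with
$$M=(1/B-4\zeta)\tau-F(\Theta_0),$$
where $\zeta=0$ for the flow. In particular $\mathcal L\to0$, and every training margin is at least $M$.

Let $\vartheta=\gamma^2/(100B^2)\le1/25$. Since $\|\Theta\|\le\|\Theta_0\|+\tau$, we have $\|\Theta\|/M\le B/(1-2\vartheta)$, for large $t$ in case (a) and under the stated conditions in case (b). As $\Theta/M$ is feasible,
$$\|\Theta/M-\Theta^*\|^2\le5\vartheta B^2\le\gamma^2/16.$$
So $w$ leads every other token by at least $\gamma M/2$, and the test loss is at most $me^{-\gamma M/2}$. This proves (b), where $M\ge k\zeta/(2B)$.

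For (a), the smallest training margin is at most $\|\Theta\|/B\le2M$, so $F\ge e^{-2M}/2$. The test loss is then at most $m(2N\mathcal L)^{\gamma/4}$, which is eventually below $\mathcal L^{\gamma/5}$. ∎

### B.2 Construction of the embeddings

We call each $i\in I$ a *row*. A *program* is a circuit of size $s\ge1$ and depth $L\ge1$, together with weights $\psi_{wh}\in[-1,1]$ indexed by entities $w$ and gates $h$. The circuit reads the $n^2$ fact bits and $n$ further bits that name a row $i$. The output of the program is
$$R_{iw}=\sum_h\psi_{wh}\mathbb 1\{h\text{ is true in row }i\}.$$

We write $O^*(x)$ for a quantity of absolute value at most $(ns/\epsilon)^cx$, where $c$ is an absolute constant. We take $m\ge(ns/\epsilon)^C$, with $C$ chosen after the finitely many constants $c$ below.

Set $\delta=\epsilon^2/100$ and $\theta_w=(2nw^2+w)/(3n^3)\in(0,1]$. For distinct entities $v,w$, put
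$$W_{vw}=1+\delta-\delta\cos(\theta_v-\theta_w)\in[1,1.02].$$
For $v>w$, the integer $3n^3(\theta_v-\theta_w)=(v-w)(2n(v+w)+1)$ determines $v-w$ by reduction modulo $2n$, and then determines $v+w$. So the values $W_e$ of distinct unordered pairs $e$ are distinct. Their least gap is $\Delta=\Omega(\delta n^{-6})$.

**Lemma 3.** *For every program there are unit embeddings in $\mathbb R^m$ with $\mu\le\frac{1+\epsilon}{4m}$, non-entity tokens $q_1,\dots,q_n$, and numbers $\lambda\in[\frac1{4m},\frac1{3m}]$ and $m^{-O(L)}\le\eta\le\lambda^3$, with the following properties.*

*(i) $K_{vw}=-\lambda(W_{vw}+O^*(\lambda))$ for distinct entities $v,w$, and $K_{q_j,w}=-\lambda\mathbb 1\{j=w\}$ for every entity $w$.*

*(ii) For every admissible dataset, $\|\Theta^*\|^2\le2N$, and there are scores $S_{iv}$ such that for all tokens $q,v$,*
$$l_{\Theta^*}(v|q)=\mathrm{const}(q)-\sum_{i\in I}K_{qi}S_{iv}.$$
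*The scores satisfy*
$$S_{iv}=\begin{cases}-1+O^*(\lambda)&v=f(i),\\ \kappa_i+\eta\big(R_{iv}+O^*(\sqrt\lambda)\big)&v\text{ any other entity},\\ O^*(\lambda^2)&v\text{ not an entity},\end{cases}$$
*where $\kappa_i=\delta\lambda+O^*(\lambda^2)$ does not depend on $v$.*

*Proof.* The vocabulary consists of the entities, a set $\mathcal H$ of $O^*(1)$ *gate tokens* listed below, and $D=m-n-|\mathcal H|$ *fillers*. Put
$$\lambda=\frac1{4D-1},\qquad\beta=\sqrt{1+\lambda}=\sqrt{4\lambda D},\qquad P=4/\Delta.$$

**Step 1: the gates.** Each $h\in\mathcal H$ has a level, weights $A_{hg}$ on gates $g$ of lower level, and a bias $c_h(w)$ for each entity $w$. It also has an *intended value* in each row $i$. There are four kinds.

1. At level 1 there is a *detector* for each entity $w$. Its bias is $+1$ at $w$ and $-1$ at all other entities. Its intended value is $\mathbb 1\{f(i)=w\}$.
2. At level 2 there is a *receiver* for each entity $w$, with bias $0$ and weight $-1/\lambda$ on the detector of $w$. Its intended value is $W_{ij}$ if $w=f(j)$ for some $j\ne i$, and $0$ otherwise.
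3. At level 3 there is a *comparator* for each entity $w$ and pair $e$, with bias $2-PW_e$ and weight $P$ on the receiver of $w$. Its intended value is 1 if the intended value of that receiver is at least $W_e$, and 0 otherwise.
4. The higher levels contain *NOR gates*, with bias $1$ and weight $-2$ on each input. Their inputs are detectors, comparators and earlier NOR gates. Their intended values are the Boolean ones.

The NOR gates first decode the dataset. In row $i$, the comparators of $w$ reveal the pair $e_w=\{i,f^{-1}(w)\}$ if $w$ is the label of another row. Otherwise they are all off. Since $N\ge3$, the entity $i$ is the only one that lies in $e_w$ for two different $w$. Moreover, $x\to w$ is a fact exactly when $x=i$ and the detector of $w$ is on, or $x\ne i$ and $e_w=\{i,x\}$.

A circuit of constant depth and size $\mathrm{poly}(n)$ therefore computes all inputs of the program. We append the program to it, and set $\psi_{wh}=0$ for gates outside the program. The top level is $L'=L+O(1)$.

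**Step 2: the vectors.** We define $\mathbf u_v=\mathbf o+\mathbf a_v+\mathbf z_v$. The $\mathbf z_v$ lie in the sum-zero subspace of $\mathbb R^D$, whose coordinates are indexed by fillers. The vectors $\mathbf o$ and $\mathbf a_v$ lie in an orthogonal space of dimension $n+|\mathcal H|+1$. The total dimension is $m$.

For a gate, let $\mathbf z_h=0$. For a filler, let $\mathbf a_v=0$ and $\mathbf z_v=\beta(\mathbf e_v-\mathbf 1/D)$. Choose $n$ fillers as $q_1,\dots,q_n$, and number the other $D'=D-n$ fillers by $k\in[D']$. For an entity $w$, let
$$\mathbf z_w(q_j)=-\frac\lambda\beta\big(1+\mathbb 1\{j=w\}\big),\qquad \mathbf z_w(k)=\frac{\lambda(n+1)}{\beta D'}+\sqrt{\frac{2\delta\lambda}{D'}}\cos\Big(\frac{2\pi k}{D'}-\theta_w\Big).$$
These coordinates sum to zero. They satisfy $|\beta\mathbf z_w(k)|\le0.3\epsilon\lambda$, and for entities $v,w$,
$$\langle\mathbf z_v,\mathbf z_w\rangle=\delta\lambda\cos(\theta_v-\theta_w)+O^*(\lambda^2).$$

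Put $\sigma_h=\lambda^{3\,\mathrm{level}(h)}$ and $\eta=\lambda^{6L'+3}$. Define a symmetric matrix $T$ on entities and gates by
$$\begin{aligned}
T_{vv}&=1+\lambda-\|\mathbf z_v\|^2,\\
T_{vw}&=-\delta\lambda&&\text{for distinct entities},\\
T_{wh}&=\sigma_hc_h(w)+\eta\psi_{wh}/\sigma_h&&\text{for an entity }w\text{ and a gate }h,\\
T_{gh}&=-A_{hg}\sigma_h/\sigma_g&&\text{for gates with }g\text{ below }h,
\end{aligned}$$
with all other entries zero. Off-diagonal entries involving a gate are $O^*(\lambda^2)$.

For non-fillers $v,w$, prescribe
$$\langle\mathbf a_v,\mathbf a_w\rangle=T_{vw},\qquad\langle\mathbf o,\mathbf a_v\rangle=-2\lambda,\qquad\|\mathbf o\|^2=3\lambda.$$
Such vectors exist, because the Schur complement $T-\frac{4\lambda}3\mathbf 1\mathbf 1^\top=\mathrm{Id}+O^*(\lambda)$ is positive definite. Expanding shows that every $\mathbf u_v$ has unit norm, and that for $v\ne w$,
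$$K_{vw}=\begin{cases}-\lambda+T_{vw}+\langle\mathbf z_v,\mathbf z_w\rangle&\text{if neither is a filler},\\ \lambda+\beta\mathbf z_v(w)&\text{if only }w\text{ is a filler},\\-\lambda&\text{if both are fillers}.\end{cases}$$
This proves (i), and gives $\mu\le(1+0.3\epsilon)\lambda\le(1+\epsilon)/(4m)$.

**Step 3: the optimality equations.** Fix an admissible dataset. We look for $\Theta^*$ in the form
$$\Theta=\sum_{i\in I}\mathbf u_i\rho_i^\top,\qquad\rho_i=r_i\mathbf a_{f(i)}-\sum_h\sigma_hy_{ih}\mathbf a_h.$$
Define $S_{iv}=-\langle\rho_i,\mathbf a_v\rangle$. Each $\rho_i$ is orthogonal to all $\mathbf z_v$, so the logits of $\Theta$ have the form stated in (ii). Write $Z_{iv}=-\sum_{j\in I}K_{ij}S_{jv}$ for the shifted training logits. We will solve
$$Z_{i,f(i)}=1,\qquad y_{ih}\ge0,\quad Z_{ih}\le0,\quad y_{ih}Z_{ih}=0.\tag{B.1}$$

By the definition of $T$, we have $-S_{ih}=\sigma_h\big(b_{ih}-(1+\lambda)y_{ih}\big)$, where
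$$b_{ih}=r_ic_h(f(i))+\sum_{g\text{ below }h}A_{hg}y_{ig}+\Big[\frac{r_i\eta\psi_{f(i),h}}{\sigma_h^2}+\sum_{g\text{ above }h}A_{gh}\frac{\sigma_g^2}{\sigma_h^2}y_{ig}\Big].\tag{B.2}$$
The bracket is $O^*(\lambda^3)$ whenever all $r_i$ and $y_{ig}$ are $O^*(1)$.

Let $\Pi$ be the projection onto the nonnegative orthant of $\mathbb R^I$ in the norm defined by $K_{II}$. The vector $y=\Pi(b)$ is characterized by $y\ge0$, $K_{II}(y-b)\ge0$ and complementarity. So the last three conditions of (B.1) say that $(1+\lambda)y_{\cdot h}=\Pi(b_{\cdot h})$.

Write $K_{II}=\mathrm{Id}+E$ and $\nu=\|E\|_{\infty\to\infty}=O^*(\lambda)$. The characterization of $y=\Pi(b)$ becomes $y=(b+E(b-y))_+$. It implies $\|b-y\|_\infty\le\|b\|_\infty+\nu\|b-y\|_\infty$, and hence $\|b-y\|_\infty\le2\|b\|_\infty$. Using also $b-y=-b_-+(b_+-y)$, we get
$$\Pi(b)=(b+\mathrm{err})_+,\qquad\|\mathrm{err}\|_\infty\le2\nu\|b\|_\infty,\tag{B.3}$$
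$$\Pi(b)=(b-Eb_-+\mathrm{err}')_+,\qquad\|\mathrm{err}'\|_\infty\le2\nu^2\|b\|_\infty.\tag{B.4}$$

**Step 4: solving the equations.** Let $\mathcal B$ be the compact box of all $(r,y)$ such that $|r_i-1|\le\lambda^{3/4}$ and, in every row:

- each receiver is within $2\sqrt\lambda$ of its intended value;
- each other gate with intended value 0 is exactly 0;
- each detector or NOR gate with intended value 1 is within $\sqrt\lambda$ of 1;
- each comparator with intended value 1 lies in $[1,P]$.

Consider the continuous map
$$r_i\mapsto r_i+1-Z_{i,f(i)},\qquad y_{\cdot h}\mapsto\Pi(b_{\cdot h})/(1+\lambda).$$
We check that it sends $\mathcal B$ into itself. On $\mathcal B$ we have $Z_{i,f(i)}=r_i+O^*(\lambda)$, so the new $r_i$ is $1+O^*(\lambda)$.

*Detectors and NOR gates.* If the intended value is 1, then all inputs are exactly zero and $b_{ih}=1+O^*(\lambda^{3/4})$. If it is 0, then $b_{ih}\le-1/2$. Also $\|b_{\cdot h}\|_\infty=O^*(1)$. By (B.3), the new value is $1+O^*(\lambda^{3/4})$ in the first case and exactly 0 in the second. In particular, errors do not accumulate with depth.

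*Comparators.* We have $b_{ih}=2+P(\bar y-W_e)+O^*(\sqrt\lambda)$, where $\bar y$ is the intended value of the receiver. The main term lies in $[2,2+0.02P]$ if $\bar y\ge W_e$, and is at most $-2$ otherwise. By (B.3), the new value lies in $[1,P]$ or equals 0, as required.

*Receivers.* If $w$ is not a label, its receiver has $b_{\cdot h}=O^*(\lambda^3)$, so its new values are $O^*(\lambda^3)$. Otherwise $w=f(j)$ for a unique $j$, and
$$b_{\cdot h}=-\lambda^{-1}y'\mathbf e_j+O^*(\lambda^3),$$
where $y'$ is the value of the detector of $w$ in row $j$. By (B.4), the new value in row $j$ is 0. In a row $i\ne j$ it is
$$-K_{ij}y'/\lambda+O^*(\lambda)=W_{ij}y'+O^*(\lambda),$$
which is within $2\sqrt\lambda$ of $W_{ij}$.

Brouwer's theorem gives a fixed point in $\mathcal B$. It solves (B.1) and has $r_i=1+O^*(\lambda)$.

**Step 5: the scores.** At the fixed point, $S_{i,f(i)}=-1+O^*(\lambda)$. Gates have score $O^*(\lambda^3)$, and fillers have score 0. For an entity $w\ne f(i)$,
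$$S_{iw}=\delta\lambda r_i+\sum_h\sigma_h^2y_{ih}c_h(w)+\eta\sum_h\psi_{wh}y_{ih}.$$
Only detectors have a bias that depends on $w$. The only nonzero detector in row $i$ is that of $f(i)$, and its bias is $-1$ at every $w\ne f(i)$. So the first two terms are exactly independent of $w$, and we call their sum $\kappa_i$. The last term is $\eta(R_{iw}+O^*(\sqrt\lambda))$. These are the estimates in (ii).

**Step 6: optimality.** Every score is at most $2\delta\lambda$, and $K_{ij}<0$ for distinct rows. Hence for an entity $w\ne f(i)$,
$$Z_{iw}=-S_{iw}+\sum_{j\ne i}|K_{ij}|S_{jw}\le-\delta\lambda+O^*(\lambda^2)<0.$$
Together with (B.1), this shows that $\Theta$ is feasible. Its margin equals 1 at all fillers and at all gates with $y_{ih}>0$.

Set $\alpha_{iw}=0$ for entities and $\alpha_{ih}=\sigma_hy_{ih}$ for gates. With $r_i'=r_i-\sum_h\alpha_{ih}=1+O^*(\lambda)$, set
$$\alpha_{iv}=r_i'/D+r_i\mathbf z_{f(i)}(v)/\beta\qquad\text{for fillers }v.$$
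These are positive, since $\beta^2\alpha_{iv}\ge4\lambda r_i'-2\lambda r_i$. We also have $\sum_v\alpha_{iv}=r_i$ and $\sum_v\alpha_{iv}\mathbf z_v=r_i\mathbf z_{f(i)}$. Therefore
$$\sum_v\alpha_{iv}(\mathbf u_{f(i)}-\mathbf u_v)=\rho_i.$$
So $\Theta=\sum_{i,v}\alpha_{iv}X_{iv}$ is a nonnegative combination of tight constraints, and $\Theta=\Theta^*$. Finally, $\|\Theta^*\|^2=\sum_{i,v}\alpha_{iv}=\sum_ir_i\le2N$. ∎

### B.3 Proof of Theorem 3

For entities $i_1<i_2<i_3$ and $w'$, consider the linear system
$$\sum_{k=1}^3c_k=0,\qquad-\delta\sum_{k=1}^3c_k(\cos\theta_{i_k},\sin\theta_{i_k})=\chi(\cos\theta_{w'},\sin\theta_{w'}).$$
The three points on the unit circle form a triangle with sides $\Omega(n^{-3})$, and hence with area $\Omega(n^{-9})$. By Cramer's rule, one value $\chi=\Omega(\delta n^{-9})$ makes all these systems solvable with $|c_k|\le1$.

For each tuple $(i_1,i_2,i_3,k,w,w')$, create a gate $h$ that is true exactly when:

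- $i_1,i_2,i_3$ are the three smallest inputs;
- the current row is $i_k$;
- $w\to w'$ is a fact.

Give it weight $\psi_{wh}=c_k$, and weight 0 at the other entities. This program has constant depth and size $\mathrm{poly}(n)$. For every entity $y\notin I$, its output satisfies
$$\sum_{i\in I}W_{yi}R_{iw}=\begin{cases}\chi\cos(\theta_y-\theta_{f(w)})&w\in I,\\0&w\notin I.\end{cases}\tag{B.5}$$

Apply Lemma 3, and let $x\to y$ be a one-way fact. Up to a common constant, the logits of $\Theta^*$ on input $y$ are $\sum_i|K_{yi}|S_{iv}$. This is negative for labels and $O^*(\lambda^3)$ for non-entities. For an entity $w$ that is not a label, it equals
$$\sum_i|K_{yi}|\kappa_i+\lambda\eta\Big(\sum_iW_{yi}R_{iw}+O^*(\sqrt\lambda)\Big).$$
The first term does not depend on $w$ and is at least $2\delta\lambda^2$.

The entity $x$ is not a label. The quantity (B.5) equals $\chi$ at $w=x$. Since $f$ is injective, it is at most $\chi(1-\Omega(n^{-6}))$ at every other entity. So $x$ leads all other tokens by at least $\gamma=\lambda^2\eta\ge m^{-O(1)}$.

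Lemma 2, with $B\le\sqrt{2n}$ and $\zeta=\gamma^2/(400(2n)^{3/2})$, gives both conclusions. ∎

### B.4 Proof of Theorem 4

Extend the rule by one gate for each $(j,w)$, true when the current row is $j$ and the output $(j,w)$ is true. Give it weight 1 at $w$ and 0 elsewhere. This adds $O(n^2)$ gates and constant depth, and makes $R_{jw}$ equal to the output $(j,w)$.

By Lemma 3, the logits of $\Theta^*$ on input $q_j$, for $j\in I$, are $\lambda S_{jv}$ up to a constant. The answer $w\ne f(j)$ leads the other entities by at least $\lambda\eta/2$, and the non-entities by at least $\delta\lambda^2/2$. Apply Lemma 2 with $\gamma=\lambda^2\eta\ge m^{-O(L)}$. ∎

### B.5 Proof of Proposition 4.1

Let $\bar\Theta=\sum_i\mathbf u_i\mathbf u_{f(i)}^\top$. Its training logits are within $\mu+N\mu(1+\mu)\le0.21$ of the one-hot labels. So its margins are at least $1/2$, and $\|\bar\Theta\|^2\le1.21N$.

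Fix $t>0$ and put $V=2\log(2+mt)\bar\Theta$, so that $\mathcal L(V)\le1/t$. By convexity, $\frac d{d\tau}\|\Theta_\tau-V\|^2\le2\mathcal L(V)$. Integrating over $[0,t]$ gives
$$\|\Theta_t\|=O\big(\sqrt N\log(2+mt)\big).$$

The columns of $\Theta_t$ lie in the span of the input embeddings. The projection of $\mathbf u_y$ onto this span has squared norm $K_{yI}K_{II}^{-1}K_{Iy}\le2N\mu^2$. Hence every logit on input $y$ is $O(N\mu\log(2+mt))$ in absolute value, and the bound follows. ∎
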